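# THE SINGULAR PERTURBATION METHOD AT DEGENERATE SOLUTIONS OF MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1.** This note deals with local solutions of the problem

$$\min_{x\in E_n}\max_{y\in E_m}F(x,y), \tag{1}$$

where $E_n$ and $E_m$ are Euclidean spaces and $F$ is twice continuously differentiable. We write $z=(x,y)$. A point $z_*$ is a *local solution* of (1) if, for every sufficiently small closed ball $Y$ with center $y_*$, there is a neighborhood $X$ of $x_*$ such that

$$F(x_*,y)\le F(z_*)\le\max_{y'\in Y}F(x,y'),\qquad x\in X,\ y\in Y. \tag{2}$$

The solution is *strict* if the left inequality is strict for $y\ne y_*$ and the right one for $x\ne x_*$. A local solution is a stationary point of $F$, and $F_{yy}(z_*)$ is negative semidefinite [2].

Gračev and Evtušenko [1] proposed solving (1) by means of the system

$$\dot x=-\varepsilon F_x(x,y),\qquad \dot y=F_y(x,y), \tag{3}$$

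or the iteration

$$x_{k+1}=x_k-\varepsilon\alpha F_x(x_k,y_k),\qquad y_{k+1}=y_k+\alpha F_y(x_k,y_k). \tag{4}$$

Their Theorem 1 gives local convergence of both methods for small positive $\varepsilon$ and $\alpha$, provided that at $z_*$

$$F_{yy}\prec0,\qquad F_{xx}-F_{xy}F_{yy}^{-1}F_{yx}\succ0. \tag{5}$$

This result and its converse were studied in [2] and [3], and the range of admissible $\varepsilon$ was found in [4]. In these theorems $F_{yy}$ is invertible. For singular $F_{yy}$, it was shown in [5] that (4) can be unstable at a local solution. Local stability was obtained for modified methods in [5]–[7], under the assumption that the full Hessian is nonsingular. The method of [8] is attracted to every local solution that is an isolated stationary point, but it uses a grid search whose cost is exponential in the dimension.

We leave (3) and (4) unchanged and determine all Hessians, singular or not, that guarantee their local convergence to a strict local solution of an analytic problem. Write

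$$H=\nabla^2F(z_*)=\begin{pmatrix}A&B\\B^\top&-C\end{pmatrix},\qquad C\succeq0 .$$

Let $P$ be the orthogonal projector onto $\ker C$, and let $C^+$ be the pseudoinverse of $C$. Set

$$S=A+BC^+B^\top,\qquad M=BPB^\top,$$

and for each eigenvalue $\rho$ of $M$ set

$$\sigma(\rho)=\min\{x^\top Sx:\ Mx=\rho x,\ |x|=1\}.$$

We introduce two conditions:

**(a)** $C$ is positive definite;

**(b)** $\sigma(\rho)>0$ for every eigenvalue $\rho$ of $M$, zero included.

Under (a) we have $M=0$, so (5) says that (a) and (b) hold together. It turns out that either one is enough. Put

$$\alpha_*=\min\Big\{\frac2{\|C\|},\ \min_{\rho>0}\frac{\sigma(\rho)}{\rho}\Big\},$$

where $2/0$ and a minimum over the empty set are taken to be $+\infty$. Stability is understood in the sense of Lyapunov.

**Theorem 1.** *Let $z_*$ be a strict local solution of* (1) *and an isolated stationary point of $F$. Suppose that* (a) *or* (b) *holds, and let $0<\bar\alpha<\alpha_*$. Then there is $\bar\varepsilon>0$ such that $z_*$ is asymptotically stable for* (3) *and* (4) *whenever $0<\varepsilon<\bar\varepsilon$ and $0<\alpha\le\bar\alpha$. The neighborhood $W$ from which the solutions converge can be chosen independently of $\alpha$, and under* (a) *independently of $\varepsilon$ as well. If $\alpha>\alpha_*$, then $z_*$ is unstable for* (4) *for all sufficiently small $\varepsilon$.*

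Convergence to $z_*$ from a whole neighborhood is impossible if the stationary point is not isolated. The next theorem covers nonisolated solutions as well. It assumes the inequality

$$|F(z)-F(z_*)|^\theta\le c\,|\nabla F(z)|\quad\text{near }z_*,\qquad \tfrac12\le\theta<1. \tag{6}$$

By a theorem of Łojasiewicz [11], every analytic $F$ satisfies (6) with some $\theta$ and $c$.

**Theorem 2.** *Let $z_*$ be a local solution of* (1), *not necessarily strict. Suppose that* (6) *holds, that* (a) *or* (b) *holds, and that $0<\bar\alpha<\alpha_*$. Then for all sufficiently small $\varepsilon$ and all $0<\alpha\le\bar\alpha$ the point $z_*$ is stable for* (3) *and* (4). *Every solution starting sufficiently near $z_*$ converges to a stationary point $z_\infty$ with $F(z_\infty)=F(z_*)$. The error decays exponentially if $\theta=1/2$, and is $O(t^{-(1-\theta)/(2\theta-1)})$ otherwise, where $t=\alpha k$ for* (4). *If the solution $z_*$ is strict, then $z_\infty=z_*$. Under* (b), *$x_\infty=x_*$ in all cases.*

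Under (b), the proofs use only the stationarity of $z_*$ and the left inequality in (2). No weaker condition on the Hessian will do:

**Theorem 3.** *Let $H$ be the Hessian of some analytic function at a strict local solution. The following assertions are equivalent.*

1. *$H$ satisfies* (a) *or* (b).
2. *For every analytic $F$ having Hessian $H$ at a strict local solution $z_*$, there are $\bar\varepsilon,\bar\alpha>0$ such that $z_*$ is asymptotically stable for* (3) *and* (4) *whenever $0<\varepsilon<\bar\varepsilon$ and $0<\alpha<\bar\alpha$.*

*If the first assertion fails, then for some such $F$ the point $z_*$ is unstable for* (4) *at pairs $(\varepsilon,\alpha)$ arbitrarily close to $(0,0)$.*

Case (a) is essentially known from the strongly concave theory [9], [10]. When $H$ is nonsingular and the positive eigenvalues of $M$ are simple, the sufficiency of (b) can be read off from the eigenvalue asymptotics in [5]. The main new points are the sufficiency of (b) when $H$ has a kernel of any dimension, so that the linearization does not decide stability, and the classification in Theorem 3. We do not estimate $\bar\varepsilon$, and we make no claim of necessity for (3) taken alone.

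**Example 1.** For $n=2$, $m=3$ and $b>0$, let

$$F=\tfrac12(x_1^2+6x_1x_2+x_2^2)+x_1y_1+bx_2y_2+x_1y_3^2-|y|^4 .$$

The origin is a strict local solution: answer $x$ by the vector of length $|x|^{1/2}$ directed along $(x_1,bx_2,0)$. Here $C=0$, $H$ is singular, $S$ is indefinite, and $F$ is not concave in $y$ when $x_1>0$. We have $M=\operatorname{diag}(1,b^2)$. For $b\ne1$ condition (b) holds with $\alpha_*=\min(1,b^{-2})$, and Theorem 2 gives local convergence to the origin. For $b=1$ we have $\sigma(1)=-2$, and both methods are unstable for small $\varepsilon$ by Lemma 1 below.

**Example 2.** Under (b), the dependence of $W$ on $\varepsilon$ in Theorem 1 cannot be removed. Let $w$ be smooth, of period 1, with $-8\le w\le1$ and $w(0)=-8$. Let $w=1$ outside short intervals about the integers. Put $q(y)=y^3w(\ln|y|)$, $q(0)=0$, and take the intervals so short that $\int_0^yq>0$ for $y\ne0$. The function $F=x^2/2+xy-\int_0^yq$ satisfies the hypotheses of Theorem 1 at the origin, with $S=M=1$. System (3) is

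$$\dot x=-\varepsilon(x+y),\qquad \dot y=x-q(y).$$

Take $b=e^{-j}$ with $j$ a large integer, put $a=4b^3$, and consider the hexagon with vertices $\pm(a,-b)$, $\pm(a,-b/2)$, $\pm(a/2,b)$. On the side $x=a$ we have $\dot x>0$. On the side $y=b$ we have $\dot y\ge4b^3$. On the side joining these two, $\dot y\ge b^3$ and $\dot x=O(\varepsilon)$. The field is odd, so for small $\varepsilon$ it points strictly outward on the whole boundary, and no solution enters the hexagon. These hexagons are arbitrarily small.

**2.** From now on $z_*=0$, $F(0)=0$ and $\varepsilon\le1$. With $g=\nabla F(z)$ and $T=\operatorname{diag}(\varepsilon I,-I)$, the methods take the form

$$\dot z=-Tg,\qquad z^+=z-\alpha Tg .$$

By the theorem on instability in the first approximation, the origin is unstable for (3) if $TH$ has an eigenvalue with $\operatorname{Re}\lambda<0$, and for (4) if it has one with $|1-\alpha\lambda|>1$. For $\lambda\ne0$,

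$$|1-\alpha\lambda|^2=1+\alpha|\lambda|^2(\alpha-2\operatorname{Re}\lambda^{-1}). \tag{7}$$

The first lemma extends the eigenvalue analysis of [5].

**Lemma 1.** (i) *If* (b) *holds and $0<\bar\alpha<\alpha_*$, then for small $\varepsilon$ every nonzero eigenvalue of $TH$ satisfies $|1-\bar\alpha\lambda|<1$.*

(ii) *For each positive eigenvalue $\rho$ of $M$, the matrix $TH$ has an eigenvalue with $2\operatorname{Re}\lambda^{-1}\to\sigma(\rho)/\rho$ as $\varepsilon\to0$. If $C\ne0$, it also has one with $2\operatorname{Re}\lambda^{-1}\to2/\|C\|$.*

(iii) *If $M$ is singular and $\sigma(0)<0$, then $TH$ has a negative eigenvalue for every $\varepsilon>0$.*

**Proof.** The eigenvalue equations are $Ax+By=(\lambda/\varepsilon)x$ and $(C-\lambda I)y=B^\top x$. As $\varepsilon\to0$, the spectrum of $TH$ tends to that of $C$ together with zero. This gives the last assertion of (ii). A number $\lambda$ outside the spectrum of $C$ is an eigenvalue of $TH$ exactly when

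$$\big[A+B(C-\lambda I)^{-1}B^\top-(\lambda/\varepsilon)I\big]x=0 \tag{8}$$

for some $x\ne0$. Near zero, $(C-\lambda I)^{-1}=-P/\lambda+C^++O(\lambda)$. Hence for small $\lambda\ne0$ equation (8) is equivalent to

$$\big[M-\lambda S+(\lambda^2/\varepsilon)I+\lambda^2R(\lambda)\big]x=0, \tag{9}$$

where $R$ is holomorphic near zero and independent of $\varepsilon$.

(i) Suppose not. By (7), along some sequence $\varepsilon\to0$ there are nonzero eigenvalues with $2\operatorname{Re}\lambda^{-1}\le\bar\alpha$. Since $\bar\alpha<2/\|C\|$, they cannot accumulate at a positive eigenvalue of $C$, so $\lambda\to0$. Take complex unit vectors $x$ satisfying (9). That equation shows that $\lambda^2/\varepsilon$ is bounded. Along a subsequence, $x\to\hat x$ and $-\lambda^2/\varepsilon\to\rho$, where $M\hat x=\rho\hat x$ and so $\rho\ge0$. Multiply (9) by $x^*/\lambda$ and take real parts:

$$x^*Sx+O(|\lambda|)=\big(x^*Mx+|\lambda|^2/\varepsilon\big)\operatorname{Re}\lambda^{-1}\le\frac{\bar\alpha}2\big(x^*Mx+|\lambda|^2/\varepsilon\big).$$

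In the limit, $\sigma(\rho)\le\bar\alpha\rho$. This contradicts (b) if $\rho=0$, and $\bar\alpha<\alpha_*$ if $\rho>0$.

(ii) Substitute $\lambda=i\sqrt{\rho\varepsilon}+\varepsilon\nu$. Uniformly for bounded complex $\nu$, the matrix in (9) is

$$M-\rho I+i\sqrt{\rho\varepsilon}\,(2\nu I-S)+O(\varepsilon).$$

Use an orthonormal eigenbasis of $M$, and divide the rows belonging to $\rho$ by $i\sqrt{\rho\varepsilon}$. The determinant then converges locally uniformly to a nonzero constant times $\det(2\nu I-S_\rho)$, where $S_\rho$ is the compression of $S$ to $\ker(M-\rho I)$. By Hurwitz's theorem on zeros, there are roots $\nu\to\sigma(\rho)/2$. For these, $\operatorname{Re}\lambda=\varepsilon\operatorname{Re}\nu$ and $|\lambda|^2\sim\rho\varepsilon$, which proves the assertion.

(iii) For real $\lambda<0$ the matrix in (8) is symmetric, and it is positive definite for large $|\lambda|$. Take a unit vector $x\in\ker M$ with $x^\top Sx=\sigma(0)$. Since $PB^\top x=0$, the quadratic form of this matrix at $x$ tends to $\sigma(0)<0$ as $\lambda\uparrow0$. The matrix is therefore singular for some $\lambda<0$. ∎

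Next we construct a Lyapunov function as the sum of $\pm F$ and a quadratic form in the gradient. Functions of this type go back to Brayton and Moser [12]. Here the form is adapted to the kernel of $H$.

**Lemma 2.** *Fix $\varepsilon>0$, $\bar\alpha>0$ and $\eta\in\{1,-1\}$. Suppose that $\eta\,v^\top T^{-1}v>0$ for all nonzero $v\in\ker H$, and that $|1-\bar\alpha\lambda|<1$ for all nonzero eigenvalues of $TH$. Then there is a positive definite quadratic form $Q$ with the following property. For each sufficiently large $K$, the function $V=\eta F+KQ(g)$ satisfies*

$$\dot V\le-c|g|^2,\qquad V(z^+)-V(z)\le-c\alpha|g|^2\quad(0<\alpha\le\bar\alpha) \tag{10}$$

*in a neighborhood of the origin. The neighborhood and the constant $c>0$ do not depend on $\alpha$.*

**Proof.** Let $J=HT$, $N_0=\ker J=T^{-1}\ker H$ and $N_1=\operatorname{im}J=\operatorname{im}H$. For $g_0=T^{-1}v\in N_0$ and $g_1\in N_1$ we have

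$$g_0^\top Tg_1=v^\top g_1=0,\qquad \eta\,g_0^\top Tg_0=\eta\,v^\top T^{-1}v\ge c_0|g_0|^2,$$

with $c_0>0$. Thus $N_0\cap N_1=\{0\}$, and every vector has a unique decomposition $g=g_0+g_1$. The subspace $N_1$ is invariant under $J$, and the eigenvalues of $J$ on it are the nonzero eigenvalues of $TH$. We may therefore define

$$Q(g)=|g_0|^2+\sum_{j=0}^\infty|(I-\bar\alpha J)^jg_1|^2 .$$

Then $Q(g-\bar\alpha Jg)-Q(g)=-|g_1|^2$. By convexity in $\alpha$,

$$Q(g-\alpha Jg)-Q(g)\le-(\alpha/\bar\alpha)|g_1|^2,\qquad0<\alpha\le\bar\alpha .$$

Since $F\in C^2$ and $HTg_0=0$, the following expansions hold as $z\to0$, uniformly in $\alpha\le\bar\alpha$:

$$\nabla F(z^+)=g-\alpha Jg+\alpha\,o(|g|),$$

$$F(z^+)-F(z)=-\alpha g_0^\top Tg_0-\alpha g_1^\top Tg_1+\tfrac12\alpha^2g_1^\top THTg_1+\alpha\,o(|g|^2).$$

Consequently, with a constant $c_1$ independent of $K$ and $\alpha$,

$$\alpha^{-1}\big(V(z^+)-V(z)\big)\le-c_0|g_0|^2+(c_1-K/\bar\alpha)|g_1|^2+(1+K)\,o(|g|^2).$$

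Fix $K>c_1\bar\alpha$ and then shrink the neighborhood. This gives the second inequality in (10). The first follows on letting $\alpha\to0$. ∎

The sign of $V$ depends on terms of $F$ of higher order. The third lemma controls all of them through the left inequality in (2).

**Lemma 3.** *Let the origin be stationary, let $S$ be positive definite on $\ker M$, and let $\psi(y)=-F(0,y)$ be nonnegative near $y=0$. Then there are $K_0,c>0$ such that near the origin*

$$K_0|g|^2-F(z)\ge c|x|^2+\tfrac12\psi(u),\qquad u=y-C^+B^\top x. \tag{11}$$

**Proof.** We first need a directional form of Glaeser's inequality [13]:

$$|P\nabla\psi(u)|^2\le o(1)\,\psi(u),\qquad u\to0. \tag{12}$$

Given $\delta>0$, choose a ball about zero on which $\psi\ge0$ and $\|P\nabla^2\psi\,P\|\le\delta$. This is possible because $PCP=0$. Put $h=-P\nabla\psi(u)/\delta$. For small $u$, both $u$ and $u+h$ lie in the ball, and

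$$0\le\psi(u+h)\le\psi(u)-|P\nabla\psi(u)|^2/(2\delta).$$

This proves (12).

Now let $d=(x,C^+B^\top x)$, so that $z-d=(0,u)$. Direct calculation gives $d^\top Hd=x^\top Sx$, and the $y$-component of $Hd$ is $PB^\top x$. Taylor's formula on the segment from $z-d$ to $z$ yields, as $z\to0$,

$$F(z)=-\psi(u)+g^\top d-\tfrac12x^\top Sx+o(|x|^2), \tag{13}$$

$$F_y(z)=-\nabla\psi(u)+PB^\top x+o(|x|).$$

Apply $P$ to the second equality and use (12). We obtain

$$x^\top Mx=|PB^\top x|^2\le3|g|^2+o(1)\big(\psi(u)+|x|^2\big). \tag{14}$$

Since $M\succeq0$ and $S$ is positive definite on $\ker M$, there are $c,c_2>0$ such that $x^\top Sx\ge8c|x|^2-c_2x^\top Mx$ for all $x$. Also $g^\top d\le c|x|^2+c_3|g|^2$ for some $c_3$. Substituting these bounds and (14) into (13), we get

$$F(z)\le-(1-o(1))\psi(u)-(3c-o(1))|x|^2+(c_3+\tfrac32c_2)|g|^2 .$$

This implies (11). ∎

**3.** We now prove Theorems 1 and 2. Fix $\bar\alpha<\alpha_*$. For each small $\varepsilon$ we shall find a function $V$ that satisfies (10) and

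$$0\le V\le|F|+\mathrm{const}\cdot|g|^2 \tag{15}$$

near the origin. If the solution is strict, $V$ will be positive away from the origin.

*Case* (b). Let $(x,y)\in\ker H$. From $B^\top x=Cy$ we get $PB^\top x=0$ and $(I-P)y=C^+B^\top x$. Hence $x\in\ker M$ and

$$0=x^\top(Ax+By)=x^\top Sx .$$

By (b), $x=0$. Thus $v^\top T^{-1}v=-|v|^2$ on $\ker H$. By Lemma 1(i), Lemma 2 applies with $\eta=-1$. For large $K$, Lemma 3 gives

$$V=KQ(g)-F\ge c|x|^2+\tfrac12\psi(y-C^+B^\top x). \tag{16}$$

So $V$ has the required properties.

*Case* (a). Here we take $V=F+K|F_y|^2$ (compare [10]). Since $\bar\alpha<2/\|C\|$, there are $L,\mu>0$ and $0<\beta\le1/\bar\alpha$ such that, near the origin and for all $\alpha\le\bar\alpha$,

$$\|\nabla^2F\|\le L,\qquad F_{yy}\preceq-\mu I,\qquad\|I+\alpha F_{yy}\|\le1-\beta\alpha .$$

Strong concavity gives $\max_{Y}F(x,\cdot)\le F+|F_y|^2/(2\mu)$ for a small ball $Y$ and $y\in Y$. By (2), for $K>1/(2\mu)$ the function $V$ is nonnegative near the origin. In the strict case it vanishes only if $x=0$ and $F_y=0$, that is, only at the origin.

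By the mean value formula, $|F_y(z^+)|\le(1-\beta\alpha)|F_y|+\alpha\varepsilon L|F_x|$. Convexity of the square and Taylor's formula then give

$$|F_y(z^+)|^2\le(1-\beta\alpha)|F_y|^2+\alpha\varepsilon^2L^2\beta^{-1}|F_x|^2,$$

$$F(z^+)-F(z)\le-\alpha\varepsilon|F_x|^2+\alpha|F_y|^2+\tfrac12L\alpha^2\big(\varepsilon^2|F_x|^2+|F_y|^2\big).$$

Choose $K$ so that also $K\beta\ge2+L\bar\alpha/2$, and then require $\varepsilon(L\bar\alpha/2+KL^2/\beta)\le1/2$. We obtain (10) with $c=\varepsilon/2$. In this case neither $V$ nor the neighborhood depends on $\varepsilon$.

**Proof of Theorem 1.** Near the origin $|z^+|\le\Lambda|z|$, where $\Lambda>1$ is independent of $\varepsilon\le1$ and $\alpha\le\bar\alpha$. Take $r$ so small that (10) holds in the ball $|z|\le\Lambda r$, that $V$ is positive there away from the origin, and that the ball contains no other stationary point. By (10), the neighborhood

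$$W=\Big\{z:\ |z|<r,\ \ V(z)<\min_{r\le|z'|\le\Lambda r}V(z')\Big\}$$

is forward invariant for (3) and (4). Since $r$ can be arbitrarily small, the origin is stable.

Along a solution in $W$, (10) shows that $\sum|g|^2$ or $\int|g|^2dt$ is finite. In the continuous case $g$ is uniformly continuous in $t$. Hence $g\to0$ in both cases, and the solution tends to the only stationary point in the ball. The set $W$ depends on $\varepsilon$ and $\alpha$ only as stated in the theorem. The last assertion follows from (7) and Lemma 1(ii). ∎

**Proof of Theorem 2.** We use the finite-length argument of Łojasiewicz (see [14]). By (6) and (15), $V^\theta\le c_4|g|$ near the origin. If $V(z)=0$, then (10) and (15) force $g=0$. If $V(z)>0$, concavity of $t^{1-\theta}$ and (10) give

$$V(z)^{1-\theta}-V(z^+)^{1-\theta}\ge(1-\theta)V(z)^{-\theta}c\alpha|g|^2\ge c_5\alpha|g|\ge c_5|z^+-z| .$$

Likewise, $-\frac{d}{dt}V^{1-\theta}\ge c_5|\dot z|$ along (3). As long as a solution stays in the neighborhood, its length from a point $z$ onward is therefore at most $V(z)^{1-\theta}/c_5$. It follows that a solution starting close to the origin never leaves the neighborhood, that the origin is stable, and that the solution has a limit $z_\infty$.

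By (10) the limit is stationary. By (6) and (15), $F(z_\infty)=V(z_\infty)=0$. This gives $z_\infty=0$ in the strict case, and $x_\infty=0$ under (b) by (16).

Finally, $\dot V\le-c_6V^{2\theta}$ and $V(z^+)\le V(z)-c_6\alpha V(z)^{2\theta}$. If $\theta=1/2$, then $V$ decays exponentially. If $\theta>1/2$, then while $V>0$ the quantity $V^{1-2\theta}$ grows by at least $(2\theta-1)c_6$ per unit of $t$, so $V=O(t^{-1/(2\theta-1)})$. The rates follow from $|z-z_\infty|\le V(z)^{1-\theta}/c_5$. ∎

**4.** We turn to Theorem 3. The first assertion implies the second by Theorem 2. Suppose now that (a) and (b) both fail. Then $P\ne0$, and $\sigma(\rho)\le0$ for some eigenvalue $\rho$ of $M$.

If $\rho>0$, then (7) and Lemma 1(ii) show that, for each $\alpha>0$, the origin is unstable for (4) when $\varepsilon$ is small. If $\rho=0$ and $\sigma(0)<0$, it is unstable for all $\varepsilon$ and $\alpha$ by Lemma 1(iii). In both cases this holds for every function with Hessian $H$, in particular for the one whose existence is assumed in the theorem.

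There remains the case in which $M$ is singular and $\sigma(0)=0$. Take the polynomial

$$F(z)=\tfrac12z^\top Hz-|x|^4+|x|^2|Py|^4-|Py|^{10}. \tag{17}$$

*The origin is a strict local solution.* We have $F(0,y)=-\frac12y^\top Cy-|Py|^{10}<0$ for $y\ne0$. Given a small $x\ne0$, choose a unit vector $e\in\ker C$ with $x^\top Be=|PB^\top x|$. Put

$$y=C^+B^\top x+\tau e,\qquad\tau=(|x|^2/2)^{1/6}.$$

Then $y\to0$ as $x\to0$, and

$$F(x,y)=\big(\tfrac12x^\top Sx+\tau|PB^\top x|\big)+\big(\tfrac12|x|^2\tau^4-|x|^4\big).$$

The form $S$ is nonnegative on $\ker M=\ker PB^\top$, so $x^\top Sx\ge-\mathrm{const}\cdot|x|\,|PB^\top x|$. Since $\tau$ is of order $|x|^{1/3}$, for small $x$ the first bracket is nonnegative and the second is positive.

*The origin is unstable.* Let $Y_0=\ker B\cap\ker C$ and $Z=\{(x,y):y\perp Y_0\}$. The function (17) is even in the $Y_0$-component of $y$. Hence $Z$ is invariant under (4), and on $Z$ the iteration coincides with the iteration for $F|_Z$. It suffices to prove instability there.

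The Hessian of $F|_Z$ has kernel $Z\cap\ker H$. This kernel contains no nonzero vector with $x=0$, so $|y|\le\mathrm{const}\cdot|x|$ on it. For small $\varepsilon$, the form $v^\top T^{-1}v=|x|^2/\varepsilon-|y|^2$ is therefore positive definite on it.

The kernel is also nontrivial. Since $\sigma(0)=0$, the compression of $S$ to $\ker M$ has a null vector $\hat x\ne0$. Thus $S\hat x\in\operatorname{im}M=\operatorname{im}BP$, say $S\hat x=-BPw$. The vector $(\hat x,\ C^+B^\top\hat x+Pw)$ lies in $\ker H$. Removing its $Y_0$-component gives a vector $\hat v\in Z\cap\ker H$ whose $x$-component is $\hat x$.

Fix a small $\varepsilon$. If $TH|_Z$ has a nonzero eigenvalue with $\operatorname{Re}\lambda\le0$, then (7) gives instability for every $\alpha>0$. Otherwise Lemma 2 applies to $F|_Z$ with $\eta=1$ and some $\bar\alpha>0$. At the points $z=\xi\hat v$ we have

$$F=-\xi^4|\hat x|^4+O(\xi^6),\qquad g=O(|\xi|^3).$$

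So $V=F+KQ(g)$ is negative at points arbitrarily close to the origin. Suppose that an iteration with $\alpha\le\bar\alpha$, started at such a point, stayed in a small ball where (6) and (10) hold. Then $g\to0$ by (10), and $F\to0$ by (6), so $V\to0$. This is impossible, because $V$ is negative and nonincreasing. The origin is therefore unstable for all small $\alpha$, and Theorem 3 is proved. ∎

**5.** Condition (b) can be applied to the nonlinear programming problem

$$\min f(x),\qquad e^i(x)=0,\qquad h^j(x)\le0 .$$

As in [1], take the Lagrangian with squared multipliers,

$$F(x,y)=f(x)+\sum_ip^ie^i(x)+\sum_j(w^j)^2h^j(x),\qquad y=(p,w).$$

In [1] the multipliers are the slow variables. Convergence is asserted there when $F_{xx}(z_*)\succ0$, the active constraint gradients are linearly independent, and strict complementarity holds. In (3) and (4) the multipliers are the fast variables, and the theorem below needs only a weakened form of the first of these assumptions.

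Let $z_*$ be a stationary point of $F$ with $x_*$ feasible. Then $w^j_*h^j(x_*)=0$, so the left inequality in (2) holds. The columns of $B$ corresponding to inactive constraints vanish. Therefore

$$S=F_{xx}(z_*),\qquad M=\sum_ie^i_x(e^i_x)^\top+4\sum_j(w^j_*)^2h^j_x(h^j_x)^\top,$$

with the gradients evaluated at $x_*$.

**Theorem 4.** *Let $f$, $e^i$, $h^j$ be analytic, let $F_{xx}(z_*)$ be positive definite on each eigenspace of $M$, and let $0<\bar\alpha<\alpha_*$. Then for small $\varepsilon$ and $0<\alpha\le\bar\alpha$, every solution of* (3) *or* (4) *starting sufficiently near $z_*$ converges to a stationary point of $F$ whose $x$-component is $x_*$. If there are no inequality constraints, then twice continuous differentiability suffices in place of analyticity, and the convergence is exponential.*

**Proof.** The first assertion is case (b) of Theorem 2. For the second, it is enough to verify (6) with $\theta=1/2$. Normalize $z_*=0$ and $F(0)=0$ as before. Since $F$ is affine in $y$, we have $g=Hz+o(|x|)$ as $z\to0$. We showed in §3 that $x=0$ on $\ker H$, so $|x|\le\mathrm{const}\cdot|Hz|$. Hence $|x|=O(|g|)$. Since $F(0,y)=0$, Taylor's formula gives

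$$|F|\le|g|\,|x|+O(|x|^2)=O(|g|^2).\qquad ∎$$
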